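# Exact minimax constants for adaptive spline regression when the error spectrum may vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

A spline estimator is constructed for regression with a stationary, geometrically β-mixing design and dependent errors that are independent of the design. It uses no knowledge of the smoothness, the design law or the error law. If the design density is bounded above and away from zero and the errors have summable covariances, its mean squared $L^2$ error on a ball of $W_2^m[0,1]$ is $O(n^{-2m/(2m+1)})$.

The main result is an exact constant. Suppose that the design also has a continuous density, bounded bivariate densities and a nondegenerate spectrum. Suppose that the errors have a spectral density $f$ that is continuous and positive except at finitely many zeros or poles of power type. Then the maximal risk, in $L^2$ of the design law modulo constants, is at most $(1+o(1))\rho_n$, where $\rho_n$ solves an explicit scalar equation. For Gaussian errors no estimator does better, even if $f$ is known. If the highest order of a zero of $f$ is $2a>1$, then $\rho_n$ is asymptotic to an explicit multiple of $n^{-2ma/(m+a)}$.

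## 1 Introduction

Tuning a regression spline is difficult when neither the smoothness of the regression function nor the dependence in the data is known. Huang [12] treats this problem for geometrically β-mixing data whose errors are independent of the design and have exponential moments. The main theorem there gives a penalized least squares spline with mean squared error $O(b_n(\log n)^{1+\gamma_0}n^{-2m/(2m+1)})$ for a function in $W_2^m[0,1]$, where $b_n\to\infty$ and $\gamma_0>0$.

Rates without the extra factors are available in related settings. Baraud, Comte and Viennet [4] obtain them with a penalty that involves unknown parameters. Asin and Johannes [1] use a data-driven series estimator with a uniform design, and Caron Parte, Dedecker and Michel [6] treat Gaussian errors under general designs. For independent designs, Efromovich [8] and Yang [23] show that long memory in the errors slows only the estimation of an additive constant. Kulik and Lorek [14] find that antipersistent errors leave the rate of kernel estimators unchanged.

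For independent errors the exact asymptotic constant is known (Pinsker [19], Nussbaum [17], Speckman [21]) and can be attained adaptively (Golubev and Nussbaum [9]). Correlation can be exploited to do better. Prewhitening lowers the variance of local polynomial estimators (Xiao et al. [22]). In a finite-dimensional quantization problem, Güntürk et al. [10] gain powers of the oversampling ratio from noise that is small at low frequencies. Pathak, Wainwright and Xiao [18] describe minimax risks over ellipsoids by a variational formula in the random design, for known noise covariance. None of these works gives the exact constant when the reciprocal of the error spectral density is not integrable.

The aim here is to find that constant and to attain it adaptively. For stationary designs, the estimator below improves the bound in [12] under the hypotheses of [12]. Under additional regularity of the design, it is asymptotically minimax modulo constants, including the leading constant, for every nonzero stationary error spectrum that [12] allows. Section 2 gives the assumptions and an inequality that allows the same data to be reused in an iteration. Section 3 gives the estimator and the main theorems.

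## 2 Error Control for Leave-One-Block-Out Averages

Consider the model

$$Y_i=s(X_i)+W_i,\qquad i=1,\dots,n, \tag{1}$$

where, for an integer $m\ge1$ and some $R>0$, the function $s$ belongs to

$$\mathcal W=\Big\{s\in W_2^m[0,1]:\ \int s^2\le R^2,\ \int (s^{(m)})^2\le R^2\Big\}.$$

Write $\|t\|^2=Et(X_1)^2$ and $\|t\|_0^2=\operatorname{Var}t(X_1)$. For a function $g$ on $[-\pi,\pi]$, write $\bar g=(2\pi)^{-1}\int g$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$.

**Assumption D1.** The sequence $(X_i)$ is strictly stationary, and its β-mixing coefficients satisfy $\beta_k\le\gamma_1e^{-\gamma_2k}$ for some $\gamma_1,\gamma_2>0$. The variable $X_1$ has a density $p$ on $[0,1]$ with $0<p_0\le p\le p_1$.

**Assumption E1.** The sequence $(W_i)$ is independent of $(X_i)$, with $EW_i=0$ and $\sup_iEW_i^2<\infty$.

The exact constant needs two more assumptions.

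**Assumption D2.** The density $p$ is continuous. The pairs $(X_0,X_k)$, $k\ne0$, have uniformly bounded densities. There is $\kappa\ge1$ such that

$$\operatorname{Var}\sum_i h_it(X_i)\ge\kappa^{-1}|h|^2\|t\|_0^2$$

for all finite vectors $h$ and all $t\in L^2$.

**Assumption E2.** We have $EW_jW_k=(2\pi)^{-1}\int f(\omega)\cos((j-k)\omega)\,d\omega$ for an even function

$$f(\omega)=f_*(\omega)\prod_k|e^{\mathrm i\omega}-e^{\mathrm i\omega_k}|^{2a_k}.$$

The product is finite, the $\omega_k\in(-\pi,\pi]$ are distinct, $\omega_0=0$, $a_k>-1/2$ (zero is allowed), and $f_*$ is continuous and positive on the circle.

For a stationary design, the hypotheses of [12] imply D1 and E1. By Davydov's covariance inequality they also make the error covariances decay exponentially. If the errors are stationary and nonzero, $f$ is therefore analytic and E2 holds with integers $a_k\ge0$. Assumption E2 also covers long memory.

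Assumptions D1 and D2 hold for i.i.d. designs with a continuous positive density. They also hold for stationary Markov chains with a continuous marginal density and a transition density bounded above and away from zero. Indeed, the transition operator $\mathsf P$ then has norm below one on centered functions. For centered $t$, the spectral density of $(t(X_i))$ equals $\|u\|^2-\|\mathsf Pu\|^2$ with $u=(I-e^{\mathrm i\omega}\mathsf P)^{-1}t$, which is at least a constant times $\|t\|^2$.

An efficient estimator has to use nearly all observations at every step of an iteration. The next result controls the correlations that this creates.

**Theorem 1** *Let $Z_1,\dots,Z_B$ be independent. Let $\Delta_b$ be a centered square matrix and $\eta_b$ a centered square-integrable vector, both functions of $Z_b$. Suppose that*

$$E\langle H,\Delta_b\rangle^2\le\upsilon\|H\|_F^2\quad\text{for every matrix }H. \tag{2}$$

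*Let $x_b$ be any square-integrable vector that is a function of $(Z_c)_{c\neq b}$, and put $\zeta_b=\Delta_bx_b+\eta_b$. Then, for every diagonal matrix $\Lambda$ with entries in $[0,1]$,*

$$E\Big|\frac1B\sum_b\Lambda\zeta_b\Big|^2\le\frac1{B^2}\sum_bE|\Lambda\zeta_b|^2+\upsilon\max_bE|x_b|^2 .$$

The proof of Theorem 1 is in Section 5.1.

*Remark.* The quantity $\upsilon$ is the parameter used by Bandeira, Boedihardjo and van Handel [3] to bound crossing terms in products of random matrices. Theorem 1 is a version of that idea in which the $x_b$ may be arbitrary functions of the other blocks.

## 3 Application to Sharp Adaptive Spline Estimation

The estimator is defined for large $n$ in five steps. Put

$$L=\lceil\log n\rceil,\qquad q=L^2,\qquad \Theta=n^{-L}\mathbb Z\cap[-n^2,n^2].$$

Let $\mathcal S$ be the space of splines of order $L$ on $[0,1]$ with simple knots and $\bar D=\lfloor n/L^{16}\rfloor$ equal intervals. Ties are broken by a fixed rule.

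*Blocks.* Take $B=L^7$ training blocks and $L^6$ validation blocks, each consisting of $\ell=\lfloor(1-3/L)n/B\rfloor$ consecutive indices. Take one more segment of length $\ell'=\lfloor n/L\rfloor$. Separate all of these by gaps of length $q$. Write $Y_{(b)}$, $W_{(b)}$ and $t_{(b)}$ for the vectors of $Y_i$, $W_i$ and $t(X_i)$ in block $b$.

*Filters.* Let $\mathcal G$ consist of the even step functions $g:[-\pi,\pi]\to[0,1]$ with at most $L^3$ steps, heights in $\Theta$, endpoints in $\pi\Theta$, and $\bar g\ge L^{13}/n$. Let $T_\ell(g)$ be the $\ell\times\ell$ matrix with entries $(2\pi)^{-1}\int g(\omega)\cos((i-j)\omega)\,d\omega$.

Fix a smooth nondecreasing $\tau_0$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Set $\tau(x)=\tau_0(Lx)\tau_0(L-Lx)$, $J=\operatorname{diag}(\tau(i/\ell))$ and $Q=I-\mathbf 1\mathbf 1^T/\ell$. For $g\in\mathcal G$, define

$$A=QJT_\ell(g)JQ,\qquad N=\operatorname{tr}A .$$

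*Candidates.* Given an integer $r\ge1$ and a weight $\tilde p$ bounded above and away from zero, fix an orthonormal basis $(\phi_j)_{j\ge1}$ of $L^2(\tilde p)$, with $\phi_1$ constant, such that

$$\int(t^{(r)})^2=\sum_j\alpha_j^2\theta_j^2\quad\text{for } t=\sum_j\theta_j\phi_j\in W_2^r,\qquad 0=\alpha_1\le\alpha_2\le\cdots.$$

This is the eigenbasis of the smoothing spline penalty. A candidate is specified by the following:

- an order $r\le L$, a dimension $D\le n$, a step size $\gamma\in\{1,1/2,\dots,1/L\}$ and a filter $g\in\mathcal G$;
- a step function $\tilde p$ on $L$ equal cells with values in $\Theta\cap[1/L,L]$;
- a function $t_0=\sum_{j\le L}z_j\phi_j$ with $z_j\in\Theta$.

Let $\lambda_j=(1-(j/D)^r)_+$ for $j>L$ and $\lambda_j=0$ otherwise. Let $\Lambda$ multiply the $j$-th coefficient by $\lambda_j$. For sets $\mathcal I$ of training blocks, put $t^{\mathcal I}=0$ if $|\mathcal I|=B-L^2$. For larger sets, put

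$$t^{\mathcal I}=\frac1{|\mathcal I|}\sum_{b\in\mathcal I}\Lambda\Big\{t^{\mathcal I\setminus b}+\frac\gamma N\sum_{L<j\le D}\phi_j\cdot\phi_{j,(b)}^TA\big(Y_{(b)}-(t_0+t^{\mathcal I\setminus b})_{(b)}\big)\Big\}. \tag{3}$$

Project $t_0+t^{\{1,\dots,B\}}$ onto $\mathcal S$ in $L^2(\tilde p)$. Replace the result by 0 if its Lebesgue $L^2$ norm exceeds $n$.

Let $\mathcal T$ consist of all sums of such a spline and a polynomial of degree less than $L$ whose orthonormal Legendre coefficients lie in $\Theta$. Then $\mathcal T\subset\mathcal S$ and $\log(|\mathcal T||\mathcal G|)=O(L^5)$.

*Selection.* For $t,t'\in\mathcal T$, let $S^g(t,t')$ be the median over the validation blocks of

$$\frac{|A^{1/2}(Y_{(b)}-t_{(b)})|^2-|A^{1/2}(Y_{(b)}-t'_{(b)})|^2}{N}-\frac{2L^3|A(Y_{(b)}-t_{(b)})|^2}{N^2}. \tag{4}$$

Let $\hat t_1$ minimize $\max_{t'}S^1(t,t')$, where 1 denotes the constant filter. Let $\hat t_2$ minimize $\max_{g,t'}S^g(t,t')$. Put $\hat t=\hat t_1$ if $S^1(\hat t_2,\hat t_1)>0$, and $\hat t=\hat t_2$ otherwise.

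*Constant term.* On the last segment, take weights $\tau_i'$ proportional to $\tau(i/\ell')$ and summing to one. Define

$$\hat s=\hat t+\sum_i\tau_i'\big(Y_i-\hat t(X_i)\big),\qquad \nu_n=E\Big(\sum_i\tau_i'W_i\Big)^2. \tag{5}$$

To state the risk under E2, put

$$\Psi(v)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{v}{v+f(\omega)}\,d\omega,\qquad \chi=\int_0^1p^{1/(2m)},\qquad K=\frac{m\chi}{\pi(m+1)}\big((2m+1)R^2\big)^{1/(2m)}.$$

Let $\rho_n$ be the unique positive solution of

$$n\Psi(\rho)=K\rho^{-1/(2m)}. \tag{6}$$

**Theorem 2** *Suppose that D1 and E1 hold. For every integer $m\ge1$ and every $R>0$, the estimator (5) has the following properties.*

*(a) For large $n$, $\ \sup_{s\in\mathcal W}E\|\hat s-s\|^2\le Cn^{-2m/(2m+1)}+2\nu_n$.*

*(b) If D2 and E2 also hold, then*

$$\sup_{s\in\mathcal W}E\|\hat s-s\|_0^2\le(1+o(1))\rho_n,\qquad \sup_{s\in\mathcal W}E\|\hat s-s\|^2\le(1+o(1))\rho_n+2\nu_n .$$

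*Moreover, $\nu_n=O(n^{-1}\log n)$ if $\sup_i\sum_j|EW_iW_j|<\infty$, and $\nu_n\le n^{-1-2a_0+o(1)}$ under E2.*

**Theorem 3** *Suppose that D1, D2, E1 and E2 hold and that the errors are Gaussian. Then*

$$\inf_{\tilde s}\sup_{s\in\mathcal W}E\|\tilde s-s\|_0^2\ge(1-o(1))\rho_n,$$

*where $\tilde s$ may depend on $m$, $R$, $f$ and the law of the design.*

The proofs are in Sections 5.3 and 5.4.

To solve (6), let $a=\max(0,\max_ka_k)$. If $a\ge1/2$, write $f(\omega)\sim c_k|\omega-\omega_k|^{2a}$ at the zeros of order $2a$; the sums below run over these zeros. Monotone convergence when $a<1/2$, and integration near the zeros otherwise, give the following as $v\to0$ and $n\to\infty$.

| Case | $\Psi(v)\sim$ | $c_f$ | $\rho_n\sim$ |
|---|---|---|---|
| $a<1/2$ | $c_fv$ | $\overline{1/f}$ | $\big(K/(c_fn)\big)^{2m/(2m+1)}$ |
| $a=1/2$ | $c_fv\log(1/v)$ | $\pi^{-1}\sum c_k^{-1}$ | $\Big(\dfrac{(2m+1)K}{2mc_f\,n\log n}\Big)^{2m/(2m+1)}$ |
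| $a>1/2$ | $c_fv^{1/(2a)}$ | $\dfrac{\sum c_k^{-1/(2a)}}{2a\sin(\pi/(2a))}$ | $\big(K/(c_fn)\big)^{2ma/(m+a)}$ |

The first line is Pinsker's formula with the error variance replaced by Kolmogorov's interpolation variance. In the last line, the error in estimating $s$ acts as additional noise of the same order as $f$ at the useful frequencies.

Put $\bar a=\max(a,1/2)$. If $1+2a_0>2m\bar a/(m+\bar a)$, then $\nu_n=o(\rho_n)$, so the constant is also exact for the full loss $\|\cdot\|^2$. For example, take an i.i.d. uniform design, $m=1$, and $W_i=\varepsilon_i-\varepsilon_{i-1}$ with i.i.d. $N(0,\sigma^2)$ innovations. The minimax mean integrated squared error is then asymptotic to $\sqrt3R\sigma/(\pi n)$, and $\hat s$ attains it.

*Remark.* Several ingredients are borrowed. Weighting by frequency goes back to Hannan [11], and treating the errors as fixed under a random design appears in [8]. Iterating on residuals with fresh samples is used by Krieg [13]. The risk recursion for (3) is of the type found in message passing (Donoho, Maleki and Montanari [7]). The selection rule adapts the minimax median-of-means rule of Lecué and Lerasle [16]. The lower bound combines Pinsker's prior with the leave-one-out resolvent method [2].

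## 4 Conclusion

For stationary designs, one spline estimator removes the factor $b_n(\log n)^{1+\gamma_0}$ from the theorem of [12], and it needs only summable error covariances to do so. Under D2 and E2 it attains, modulo constants, the exact minimax risk over all error laws with the given spectral density.

The construction is theoretical, since it searches over more than polynomially many candidates. The exact constant is not determined here when D2 fails, for Lebesgue loss with a nonuniform design, or for the full loss when the constant term is not negligible.

## 5 Proofs

Throughout, $n$ is large, and constants and $o(1)$ terms are uniform over $s\in\mathcal W$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. In particular, $\beta_q$ is negligible.

### 5.1 Proof of Theorem 1

Expand the square and fix $b\ne c$. Condition on all variables except $Z_b$ and $Z_c$. Then $x_b$ is a function of $Z_c$, and $x_c$ is a function of $Z_b$. The terms of $E\langle\Lambda\zeta_b,\Lambda\zeta_c\rangle$ that contain $\eta_b$ vanish on integrating over $Z_c$, and likewise for $\eta_c$. With $\lambda_i$ the entries of $\Lambda$, independence gives

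$$E\langle\Lambda\zeta_b,\Lambda\zeta_c\rangle=\sum_{i,j,k}\lambda_i^2\,E[(\Delta_b)_{ij}(x_c)_k]\;E[(\Delta_c)_{ik}(x_b)_j].$$

For a scalar variable $y$, (2) implies

$$\|E[y\Delta_b]\|_F=\sup_{\|H\|_F=1}E[y\langle H,\Delta_b\rangle]\le(\upsilon Ey^2)^{1/2}.$$

By the Cauchy–Schwarz inequality, the triple sum is at most $\upsilon(E|x_b|^2E|x_c|^2)^{1/2}$. Remove the conditioning by the same inequality and sum over $b\ne c$. ∎

### 5.2 Moment bounds within a block

Three published results are used.

- For a continuous positive weight $\tilde p$, Weyl's law gives $\alpha_j\sim(\pi j/\int\tilde p^{1/(2r)})^r$; see [5, 21].
- The Gagliardo–Nirenberg inequality gives $\|t\|_\infty^2\le C(\|t\|^2+\|t\|^{2-1/m}\|t^{(m)}\|^{1/m})$.
- For $L\ge m$, the Lebesgue $L^2$ distance from $s\in\mathcal W$ to $\mathcal S$ is at most $(\pi\bar D)^{-m}R$; see [20].

By the min–max principle, multiplying the weight by a function with values in $[c^{-1},c]$ changes each $\alpha_j^2$ by a factor in the same range.

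The only bases analysed below have $r=m$ and $\tilde p$ between fixed positive constants. For these, $\|t\|_\infty^2\le CD\|t\|^2$ on the span of $\phi_1,\dots,\phi_D$, so $\sum_{j\le D}\phi_j^2\le CD$. On $\mathcal S$, a Legendre expansion in each interval gives $\|t\|_\infty^2\le CL^2\bar D\|t\|^2$.

Put $\|t\|_*=\|t\|_0+n^{-m-2}(\sup t-\inf t)$. Both spaces contain the constants, so for $t$ in either one,

$$\|t\|_*\le2\|t\|_0,\qquad\|s-t\|_*\le2\|s-t\|_0+n^{-m}.$$

Using the Cauchy–Schwarz inequality for lags below $q$ and mixing for the other lags,

$$|\operatorname{Cov}(t(X_i),u(X_j))|\le\|t\|_*\|u\|_*\big(1_{\{|i-j|<q\}}+n^{-1}\big),\qquad \operatorname{Var}\sum_{i\le n}t_i(X_i)\le Cq\sum_i\|t_i\|_*^2. \tag{7}$$

For bounded centered vectors $\xi_i=\xi(X_i)$, we have $|E\langle\xi_i,\xi_j\rangle|\le2\beta_{|i-j|}\sup|\xi|^2$, with $\beta_0=1$. Hence

$$E\Big|\sum_ih_i\xi_i\Big|^2\le C|h|^2\sup|\xi|^2. \tag{8}$$

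**Fact 1** *Let $\xi_i=\xi(X_i)$ and $\eta_i=\eta(X_i)$, $i\le\ell$, be bounded centered vectors, and let $(\xi',\eta')$ be an independent copy of these sequences. Let $\circ$ be a bilinear map into a Euclidean space with $|x\circ y|\le|x||y|$. For any matrix $A$, put $Z(\xi,\eta)=\sum A_{ij}\,\xi_i\circ\eta_j$. Then $E|Z-EZ|^2=V_1+V_2+V_3$, where*

$$V_1=E|Z(\xi,\eta')|^2,\qquad V_2=E\langle Z(\xi,\eta'),Z(\xi',\eta)\rangle,\qquad|V_2|\le V_1,$$

$$|V_3|\le C\sup|\xi|^2\Big(q^2E|\eta_1|^2\sum_{|i-j|\le3q}A_{ij}^2+\beta_q\ell^2\|A\|_F^2\sup|\eta|^2\Big).$$

*Proof.* We have $V_3=\sum A_{ij}A_{kl}c_{ijkl}$. Here $c_{ijkl}$ is $E\langle\xi_i\circ\eta_j,\xi_k\circ\eta_l\rangle$ minus the three expectations obtained by splitting the four variables into two independent pairs. Each of the four expectations is at most $\sup|\xi|^2E|\eta_1|^2$ in absolute value.

Suppose that the ordered indices have a gap of at least $q$. Making the two sides of the gap independent turns $c_{ijkl}$ into zero, and changes it by at most $C\beta_q\sup|\xi|^2\sup|\eta|^2$. Otherwise all four indices lie within $3q$ of each other, and we use $2|A_{ij}A_{kl}|\le A_{ij}^2+A_{kl}^2$. The bound on $V_2$ is the Cauchy–Schwarz inequality. ∎

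Let $\phi$ be a vector formed from some of $\phi_1,\dots,\phi_D$, centered under $p$. Take $\xi=\phi$, $\eta=H\phi$ and the inner product in Fact 1. Two applications of (7) give $V_1\le Cq^2\|A\|_F^2\|H\|_F^2$. Therefore, for any matrices $A$ and $H$,

$$\operatorname{Var}\sum_{i,j}A_{ij}\phi(X_i)^TH\phi(X_j)\le Cq^2\|H\|_F^2\Big(\|A\|_F^2+D\sum_{|i-j|\le3q}A_{ij}^2\Big). \tag{9}$$

Now put $\Omega(t,u)=\sum_{k\ne0}|\operatorname{Cov}(t(X_0),u(X_k))|$.

**Fact 2** *Under D1 and D2, $\Omega(t,u)\le C\|t\|_0\|u\|_0$. Let $F_n$ be subspaces of $L^2(p)$ such that every sequence of unit vectors $t_n\in F_n$ tends weakly to zero. Then, uniformly over $t\in F_n$ and $u\in L^2$,*

$$\Omega(t,u)=o(\|t\|\|u\|_0),\qquad Et(X_1)=o(\|t\|).$$

*Proof.* Let $d_k$ be the density of $(X_0,X_k)$ minus $p\otimes p$. These functions are uniformly bounded and have $L^1$ norm at most $2\beta_{|k|}$. Hence

$$\sum_{k\ne0}\|d_k\|_{L^2}<\infty. \tag{10}$$

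This proves the first claim. The integral operator with kernel $d_k$ is compact, so it maps weakly null sequences to null sequences. Dominated convergence in $k$ gives the bound on $\Omega$. The bound on the mean follows directly from weak convergence. ∎

The filter matrices satisfy, uniformly over $\mathcal G$,

$$0\preceq A\preceq I,\qquad A\mathbf 1=0,\qquad N\sim\ell\bar g,\qquad|A_{ij}|\le C\bar g,\qquad\|A\|_F^2\le\ell\,\overline{g^2}. \tag{11}$$

Indeed, multiplication by $Q$ changes the trace by at most one, and $A_{ii}^{1/2}\le\bar g^{1/2}+\ell^{-1/2}$. The last bound follows from Parseval's identity. Note that $N\ge L^6/2$.

Because $A\mathbf 1=0$, functions may be centered whenever they are multiplied by $A$. Define $[t,u]_g=E[t_{(b)}^TAu_{(b)}]/N$, and write $\operatorname{Cov}(t,u)$ for the covariance at lag zero. Then

$$|[t,u]_g-\operatorname{Cov}(t,u)|\le\Omega(t,u),\qquad|[t,u]_1-\operatorname{Cov}(t,u)|\le\frac{Cq}\ell\|t\|_*\|u\|_*. \tag{12}$$

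The first bound uses $\sum_i|A_{i,i+k}|\le N$. The second uses (7) and the fact that $|A_{ij}|\le2/\ell$ for $i\ne j$ when $g=1$. Under D2, diagonalizing $A$ also gives $[t,t]_g\ge\kappa^{-1}\|t\|_0^2$.

### 5.3 Proof of Theorem 2

The joint law of the design on the blocks and the last segment is within $n\beta_q$ of the product of its marginals in total variation. The conditional risk given the design is at most a fixed power of $n$. We may therefore assume, at negligible cost, that these parts of the design are independent. The errors are left unchanged.

Under E2, write $\rho=\rho_n$ and

$$D_n=\Big\lceil\frac\chi\pi\Big(\frac{(2m+1)R^2}{\rho}\Big)^{1/(2m)}\Big\rceil,\qquad\text{so that}\qquad n\Psi(\rho)\sim\frac{m}{m+1}D_n. \tag{13}$$

The table in Section 3 gives $D_n=n^{\bar a/(m+\bar a)+o(1)}$. In particular, $\bar D^{-2m}=o(\rho)$.

**Lemma 1** *Under E2, there is $g\in\mathcal G$ such that, in every block,*

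$$BN\sim\frac m{m+1}D_n,\qquad E|AW_{(b)}|^2+\rho\|A\|_F^2\le(1+o(1))\rho N. \tag{14}$$

*Proof.* Distances between frequencies are taken on the circle. Choose $c>0$ with $n^{2c}=o(D_n)$, and remove the frequencies within $n^{2c-1}$ of the $\omega_k$. By (13), the removed set has measure $o(\Psi(\rho))$.

Cut the remainder symmetrically into $O(L^2)$ intervals, each of length at most $1/L$ times its distance from the $\omega_k$. Round the endpoints to $\pi\Theta$. On each interval enlarged by $n^{c-1}$, the ratio $\sup f/\inf f$ is $1+o(1)$ uniformly. Let $g$ on the interval be $\rho/(\rho+\sup f)$ rounded down to $\Theta$, where the supremum is over the enlarged interval. Let $g=0$ elsewhere. Then $g\in\mathcal G$, $\bar g\sim\Psi(\rho)$, and

$$g(\omega)f(\omega')\le\rho(1-g(\omega))\quad\text{whenever }|\omega-\omega'|\le n^{c-1}.$$

The first claim follows from (11) and (13).

Let $\hat\tau(\omega)=\sum_j\tau(j/\ell)e^{\mathrm ij\omega}$. Repeated summation by parts gives

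$$|\hat\tau(\omega)|\le C_k\ell(1+\ell|\omega|/L)^{-k}\quad\text{for every }k\text{ and }|\omega|\le\pi. \tag{15}$$

Thus $\hat\tau$ is negligible for $|\omega|\ge n^{c-1}$. With $A_0=JT_\ell(g)J$, Parseval's identity gives

$$E|A_0W_{(b)}|^2\le\frac1{4\pi^2}\iint g(\omega)^2|\hat\tau(\omega-\omega')|^2f(\omega')\,d\omega\,d\omega'\le\rho\ell(\bar g-\overline{g^2})+\text{negligible}.$$

Since $g$ vanishes near zero, $|A_0\mathbf 1|$ is negligible too. The same bound therefore holds for $A=QA_0Q$. Add $\rho\|A\|_F^2\le\rho\ell\,\overline{g^2}$ to finish. ∎

**Lemma 2** *Under D1 and E1, $E\min_{t\in\mathcal T}\|s-t\|^2\le Cn^{-2m/(2m+1)}$. Under all four assumptions, this expectation is at most $(1+o(1))\rho$.*

*Proof.* Call the two claims (a) and (b). In both, take $r=m$ and obtain $t_0$ by rounding the first $L$ coefficients of $s$. The other parameters are as follows.

- In (a), take $\tilde p=1$, $g=1$, $\gamma=1/\lceil p_1\rceil$ and $D=\lceil n^{1/(2m+1)}\rceil$.
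- In (b), take $\tilde p\to p$ uniformly, $g$ from Lemma 1, $\gamma=1$ and $D=D_n$.

Write $\|\cdot\|_\sim$ and $(\cdot,\cdot)_\sim$ for the norm and inner product of $L^2(\tilde p)$. Let $F_n$ be the closed span of the $\phi_j$ with $j>L$. For $t\in F_n$ and smooth $u$, we have $|(t,u)_\sim|\le C_u\|t\|_\sim/\alpha_{L+1}$. Hence Fact 2 applies to $F_n$ in case (b).

Put $e^{\mathcal I}=s-t_0-t^{\mathcal I}$. With $j$ ranging over $L<j\le D$, (3) gives

$$e^{\mathcal I}=(1-\Lambda)(s-t_0)+\frac1{|\mathcal I|}\sum_b\Lambda\Big(e^{\mathcal I\setminus b}-\gamma\sum_j[\phi_j,e^{\mathcal I\setminus b}]_g\phi_j\Big)-\frac\gamma{|\mathcal I|}\sum_b\Lambda\zeta_b. \tag{16}$$

Here, writing $e=e^{\mathcal I\setminus b}$, the coefficients of $\zeta_b$ are

$$N^{-1}\phi_{j,(b)}^TA(W_{(b)}+e_{(b)})-[\phi_j,e]_g .$$

They are centered given the errors and the other blocks. We bound the three terms of (16).

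*The first term.* Weyl's law shows that its squared norm $\mathcal B$ is $O(D^{-2m})$ in (a). In (b),

$$\mathcal B\le R^2\sup_{j>L}\frac{\min(1,(j/D)^{2m})}{\alpha_j^2}+\text{negligible}\le\frac{(1+o(1))\rho}{2m+1}. \tag{17}$$

*The second term.* The norm of each summand is at most the supremum of $|(t,e)_\sim-\gamma[t,e]_g|$ over unit vectors $t$ in the span of $\phi_{L+1},\dots,\phi_D$. This is at most $\vartheta\|e\|_\sim+n^{-m}$, with the following values of $\vartheta$.

In (a), the form $\operatorname{Cov}$ lies between $p_0$ and $p_1$ times $(\cdot,\cdot)_\sim$ on functions of integral zero. By (12) we may take $\vartheta=1-\gamma p_0/2$. In (b), Fact 2 and (12) give $\vartheta=o(1)$.

*The third term: diagonal part.* Condition on the errors and the other blocks, and write $w=W_{(b)}$. Apply Fact 1 to the centered vector $\xi=(\lambda_j\phi_j)_j$ and the centered scalar $\eta=e$. This gives

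$$N^2E|\Lambda\zeta_b|^2=E\Big|\sum_i(Aw)_i\xi_i\Big|^2+V_1+V_2+V_3+2V_4,\qquad V_4=\sum_{i,j,k}(Aw)_kA_{ij}E[\langle\xi_k,\xi_i\rangle\eta_j].$$

Let $\kappa_1=\sup_{|h|=1}E|\sum h_i\xi_i|^2$, and let $\Sigma_e$ be the covariance matrix of $e_{(b)}$. The first two terms total at most

$$\kappa_1\big(|Aw|^2+\|A\|_F^2\|\Sigma_e\|_{op}\big).$$

In (a), (7) and (8) give $\kappa_1\le CD$ and $\|\Sigma_e\|_{op}\le Cq\|e\|_*^2$. In (b), $e$ differs negligibly from an element of $F_n$, so Fact 2 gives

$$\kappa_1\le(1+o(1))\sum_j\lambda_j^2\sim\frac{2m^2D}{(m+1)(2m+1)},\qquad\|\Sigma_e\|_{op}\le(1+o(1))\|e\|_\sim^2+n^{-2m}. \tag{18}$$

To bound $V_2$, let $c_{jk}=\operatorname{Cov}(\phi_j(X_0),e(X_k))$. The cross-covariance matrix of $\phi_{j,(b)}$ and $e_{(b)}$ has operator norm at most $\sum_{|k|<\ell}|c_{jk}|$. By duality and (7),

$$\Big(\sum_jc_{jk}^2\Big)^{1/2}\le C\|e\|_*\big(1_{\{|k|<q\}}+n^{-1}\big).$$

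Minkowski's inequality now gives

$$|V_2|\le\|A\|_F^2\sum_j\Big(\sum_{|k|<\ell}|c_{jk}|\Big)^2\le Cq^2N\|e\|_*^2.$$

Fact 1 and (11) give $|V_3|\le Cq^3D\ell\bar g^2\|e\|_*^2$.

In $V_4$, a gap of length $q$ isolates one centered factor, so the expectation is then $O(D\beta_q\sup|\eta|)$. Every other expectation is $O(D\|e\|_0)$. Thus

$$2|V_4|\le Cq^2D\bar g\sqrt\ell\,|Aw|\|e\|_*\le\frac DL|Aw|^2+CL^9D\ell\bar g^2\|e\|_*^2.$$

Since $L^9D/n\to0$ and $q^2/(BN)\to0$, we obtain

$$\frac{E|\Lambda\zeta_b|^2}{B}\le\frac{(\kappa_1+D/L)|Aw|^2+\kappa_1\|A\|_F^2\|\Sigma_e\|_{op}}{BN^2}+o(1)\|e\|_*^2. \tag{19}$$

*The third term: off-diagonal part.* Condition on the errors. Let $\Delta_b$ be the centered version of the matrix $(\phi_{j,(b)}^TA\phi_{k,(b)}/N)_{j,k}$. Let $x_b$ contain the coefficients of $e^{\mathcal I\setminus b}$ with $L<j\le D$. The remaining coefficients of $e^{\mathcal I\setminus b}$ are deterministic. Hence $\zeta_b=\Delta_bx_b+\eta_b$, where $\eta_b$ is a centered function of block $b$ alone. By (9) and (11), Theorem 1 applies with

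$$\upsilon=C(q^2/N+q^3D/\ell)=o(1).$$

*The recursion.* Let $y_k$ be the maximum of $E\|e^{\mathcal I}\|_\sim^2$ over $|\mathcal I|=B-L^2+k$. Then $y_0\le C$. The first and third terms of (16) are orthogonal in mean square, and $|\mathcal I|\sim B$. Theorem 1, (19) and Minkowski's inequality yield

$$\sqrt{y_{k+1}}\le\vartheta\sqrt{y_k}+n^{-m}+\big(\mathcal B+\mathcal V+\mathcal Cy_k+Cn^{-2m}\big)^{1/2}, \tag{20}$$

where $\mathcal V$ collects the terms in $E|AW_{(b)}|^2$ and $\mathcal C$ collects the coefficients of $y_k$. Neither depends on $k$.

In (a), $\mathcal V=O(D/n)$ and $\mathcal C=o(1)$. Iterating (20) gives $y_{L^2}=O(n^{-2m/(2m+1)})$.

In (b), (14) and (18) give

$$\mathcal V+\rho\,\mathcal C\le\Big(\frac{2m}{2m+1}+o(1)\Big)\rho .$$

Square (20) and use (17) and $\vartheta=o(1)$. This gives

$$y_{k+1}-\rho\le\mathcal C'(y_k-\rho)+o(\rho),\qquad0\le\mathcal C'\le\frac{2m}{2m+1}+o(1).$$

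As $(\mathcal C')^{L^2}$ is negligible, $y_{L^2}\le(1+o(1))\rho$.

Projection onto $\mathcal S$ adds at most $C\bar D^{-2m}$ to the squared error. Replacing a candidate of norm greater than $n$ by zero does not increase it. Finally, $\|\cdot\|\le C\|\cdot\|_\sim$ in (a), and $\|\cdot\|\le(1+o(1))\|\cdot\|_\sim$ in (b). ∎

**Lemma 3** *Suppose that D1 and E1 hold. For $g=1$, and for every $g\in\mathcal G$ if D2 holds,*

$$E\|s-\hat t\|_0^2\le(1+o(1))E\min_{t\in\mathcal T}\|s-t\|_0^2+\frac{CL^3}{N^2}\max_bE|AW_{(b)}|^2+Cn^{-2m}.$$

*Proof.* Condition on the errors and the training blocks. For $t,t'\in\mathcal T$, put

$$e=s-t,\qquad e'=s-t',\qquad u=t'-t,\qquad\mathcal E=\|e\|_0^2+\|e'\|_0^2+n^{-2m}.$$

The first fraction in (4) equals

$$u_{(b)}^TA(e+e')_{(b)}/N+2u_{(b)}^TAW_{(b)}/N.$$

The first summand has mean $[e,e]_g-[e',e']_g$. By Fact 1, (7) and (11), its variance is at most

$$C(q^2/N+L^2\bar Dq^3/\ell)\,\mathcal E^2\le C\mathcal E^2/L.$$

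The second summand is centered, with variance at most $Cq\mathcal E|AW_{(b)}|^2/N^2$. With probability at least $0.97$, its absolute value is therefore at most $C\mathcal E/L+L^3|AW_{(b)}|^2/N^2$. Also $L^3E|Ae_{(b)}|^2/N^2\le C\mathcal E/L$.

Use $|x+y|^2\le2|x|^2+2|y|^2$ to compare $|AW_{(b)}|^2$ and $|A(Y_{(b)}-t_{(b)})|^2$ in both directions. By the Chebyshev and Markov inequalities, with probability at least $0.9$, the quantity (4) minus $([e,e]_g-[e',e']_g)$ lies in

$$\big[-CL^{-1/2}\mathcal E-5L^3|AW_{(b)}|^2/N^2,\ \ CL^{-1/2}\mathcal E\big].$$

By Hoeffding's inequality, this holds in at least 80% of the validation blocks, simultaneously for all $(t,t',g)$, outside an event of probability $|\mathcal T|^2|\mathcal G|e^{-L^6/50}$. That event contributes negligibly to the risk.

Let $\Xi_g$ be $20L^3/N^2$ times the average of $|AW_{(b)}|^2$ over the validation blocks. At most a quarter of these terms exceed four times their average. Hence, outside the exceptional event,

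$$-o(\mathcal E)-\Xi_g\le S^g(t,t')-[e,e]_g+[e',e']_g\le o(\mathcal E). \tag{21}$$

Write $e=e_P+e_\perp$, where $e_P$ is the projection in $L^2(p)$ onto polynomials of degree less than $L$. Let $z=\min_{t\in\mathcal T}\|e_\perp\|$, so that $z\le\|e\|_0$ for every candidate. By the construction of $\mathcal T$, some $t^*\in\mathcal T$ has an error $e^*$ with $\|e^*_\perp\|=z$ and $\|e^*_P\|\le n^{-m}$.

Under D2, apply Fact 2 to the orthogonal complement of these polynomials. By (12), uniformly in $g$,

$$[e,e]_g\ge\kappa^{-1}\|e_P\|_0^2+\|e_\perp\|^2-o(\|e\|_0^2),\qquad[e^*,e^*]_g\le(1+o(1))z^2+Cn^{-2m}.$$

Since $\|e_\perp\|\ge z$, it follows that

$$[e,e]_g-[e^*,e^*]_g\ge\kappa^{-1}(\|e\|_0^2-z^2)-o(\|e\|_0^2)-Cn^{-2m}. \tag{22}$$

For $g=1$, the second bound in (12) gives (22) with $\kappa=1$, without D2.

By (21) and (22), the criterion at $t^*$ is at most $o(z^2)+Cn^{-2m}$. The criterion at any $t$ is at least

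$$S^g(t,t^*)\ge\kappa^{-1}(\|e\|_0^2-z^2)-o(\|e\|_0^2)-\Xi_g-Cn^{-2m}.$$

Consequently

$$\|s-\hat t_1\|_0^2\le(1+o(1))z^2+C(\Xi_1+n^{-2m}).$$

Under D2, the same bound holds for $\hat t_2$ with any $\Xi_g$ in place of $\Xi_1$.

Finally, apply (21) and (12) to the sign of $S^1(\hat t_2,\hat t_1)$. Whichever choice is made,

$$\|s-\hat t\|_0^2\le(1+o(1))\min\big\{\|s-\hat t_2\|_0^2,\ \|s-\hat t_1\|_0^2+\Xi_1\big\}+Cn^{-2m}.$$

Taking expectations proves the lemma. ∎

The middle term in Lemma 3 is $O(L^{10}/n)$ for $g=1$. It is $o(\rho)$ for the filter of Lemma 1. Lemmas 2 and 3 therefore give the required bounds on $E\|\hat s-s\|_0^2=E\|\hat t-s\|_0^2$.

With $e=s-\hat t$, definition (5) gives

$$\|\hat s-s\|^2=\|e\|_0^2+\Big(\sum_i\tau_i'\Big(e(X_i)-\int ep\Big)+\sum_i\tau_i'W_i\Big)^2.$$

The design in the last segment is independent of $e$. By (7), the first sum has second moment at most $CqE\|e\|_*^2/\ell'$. This proves the bounds on the full loss.

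If the error covariances are summable, then $\nu_n\le C|\tau'|^2=O(L/n)$. Under E2, (15) with $\ell'$ in place of $\ell$ gives, for large $k$,

$$\nu_n\le C\int(1+\ell'|\omega|/L)^{-2k}f(\omega)\,d\omega\le C(\ell'/L)^{-1-2a_0}.$$

This proves Theorem 2. ∎

### 5.4 Proof of Theorem 3

Let $D=D_n$, and use the basis with $r=m$ and $\tilde p=p$. Fix small $\delta,\epsilon>0$. Constants may depend on both, except that $C_\delta$ depends only on $\delta$ and $m$.

*The prior.* For $\delta D<j<(1-\delta)D$, let the $\theta_j$ be independent $N(0,\rho/(DP_j))$ variables, where

$$P_j=\frac{m}{(m+1)(1-\delta)}\cdot\frac{(j/D)^m}{1-(j/D)^m}.$$

Put $s=\sum\theta_j\phi_j$ and $P=\operatorname{diag}(P_j)$. Weyl's law and (13) give $E\sum\alpha_j^2\theta_j^2\le(1-\delta+o(1))R^2$, and the variance of this sum is $O(1/D)$. Thus $\theta$ lies in the ellipsoid $\sum\alpha_j^2\theta_j^2\le R^2$ with probability tending to one. On the ellipsoid, $|\theta|^2\le C\rho$ and $s\in\mathcal W$.

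Given an estimator, project its coefficient vector onto the ellipsoid. On the ellipsoid, the resulting loss is at most $\|\tilde s-s\|_0^2$, because the $\phi_j$ are centered. Off the ellipsoid, the expected loss is $o(\rho)$, because $E|\theta|^4\le C\rho^2$. The minimax risk is therefore at least the Bayes risk minus $o(\rho)$.

Let $\Phi=(\phi_j(X_i))_{i,j}$ and $\Gamma=T_n(f)$. The Gaussian posterior covariance formula shows that the Bayes risk is $\rho\,\mathcal R(\rho\Gamma^{-1})$, where

$$\mathcal R(M)=D^{-1}E\operatorname{tr}(P+\Phi^TM\Phi/D)^{-1}.$$

The function $\mathcal R$ is decreasing on positive semidefinite matrices. Adding $M'\succeq0$ to its argument lowers it by at most

$$\min\{C_\delta\operatorname{rank}(M')/D,\ C\operatorname{tr}(M')/D\}. \tag{23}$$

The first bound holds because the inverse has norm at most $\|P^{-1}\|_{op}$. The second follows from the resolvent identity and $E\operatorname{tr}(\Phi^TM'\Phi)\le CD\operatorname{tr}M'$, which is a consequence of (8).

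*Reduction to independent blocks.* For an even integrable $\psi$ bounded away from zero, $T_n(\psi)^{-1}\preceq T_n(1/\psi)$. To see this, write $x^TT_n(\psi)^{-1}x=\sup_y(2x^Ty-y^TT_n(\psi)y)$ as a Fourier integral and maximize pointwise.

In particular, $\operatorname{tr}[v(vI+\Gamma)^{-1}]\le n\Psi(v)$. So $\Gamma$ has at most $2n\Psi(\epsilon\rho)$ eigenvalues below $\epsilon\rho$. By the table in Section 3, this number is at most $3\epsilon^{1/(2\bar a)}D$. Every other eigenvalue $\mu$ satisfies $1/\mu\le(1+\epsilon)/(\mu+\epsilon^2\rho)$.

Replace $f_*$ by an even trigonometric polynomial to obtain $f_0$ with $(1-\epsilon)f\le f_0\le f$. Put $h=\rho/(f_0+\epsilon^2\rho)$. Then $h\le C$, $\bar h\le CD/n$, and

$$\rho\Gamma^{-1}\preceq(1+\epsilon)T_n(h)+M_1,\qquad M_1\succeq0,\quad\operatorname{rank}M_1\le3\epsilon^{1/(2\bar a)}D.$$

The logarithmic derivative of $f_0$ is rational in $e^{\mathrm i\omega}$, so $f_0$ has finitely many intervals of monotonicity. Hence $\sqrt h$ has uniformly bounded variation, and its Fourier coefficients satisfy $|\varphi_k|\le C/|k|$ for $k\neq0$. It follows that

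$$\ell\bar h-\|T_\ell(\sqrt h)\|_F^2=\sum_k\min(|k|,\ell)\varphi_k^2=O(L). \tag{24}$$

Let $V=(\varphi_{i-j})_{i\in\mathbb Z,\,1\le j\le n}$, so that $V^TV=T_n(h)$. Let $V'$ retain only the entries with $i$ and $j$ in the same training block. By (24),

$$\|V-V'\|_F^2=(n-B\ell)\bar h+O(BL)=o(D).$$

Also

$$V^TV\preceq(1+\epsilon)V'^TV'+(1+1/\epsilon)(V-V')^T(V-V').$$

Let $\Phi_{(b)}$ contain the rows of $\Phi$ in block $b$, and define

$$M=(1+\epsilon)^2T_\ell(\sqrt h)^2,\qquad U_b=\frac{M^{1/2}\Phi_{(b)}}{\sqrt D},\qquad G=\Big(P+\sum_{b\le B}U_b^TU_b\Big)^{-1},\qquad u=\frac{E\operatorname{tr}G}{D}.$$

By (23),

$$\mathcal R(\rho\Gamma^{-1})\ge u-C_\delta\epsilon^{1/(2\bar a)}-o(1). \tag{25}$$

Since $\operatorname{tr}G/D$ is bounded, we may again take the design blocks to be independent.

*An equation for $u$.* We have $\|M\|_{op}\le C$, $M_{ii}\le CD/n$ and $\operatorname{tr}M\le CD/B$. For a fixed matrix $H$ with $\|H\|_{op}\le C$, (10) and $\|H\|_F\le C\sqrt D$ give

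$$E[U_bHU_b^T]=M^{1/2}\Big(\frac{\operatorname{tr}H}DI+H'\Big)M^{1/2},\qquad\|H'\|_{op}\le CD^{-1/2}. \tag{26}$$

Apply (9) to each entry of $U_bHU_b^T$. The variances sum to at most

$$\frac{Cq^2}D\Big((\operatorname{tr}M)^2+D\sum_{|i-j|\le3q}M_{ii}M_{jj}\Big)\le C\frac DB\Big(\frac{q^2}B+\frac{q^3D}n\Big).$$

Together with (26), this gives

$$E\Big\|U_bHU_b^T-\frac{\operatorname{tr}H}DM\Big\|_F^2=o(D/B). \tag{27}$$

Similarly, (26) and (9) with $A=M$ and $H=I$ give $E\|U_b\|_F^4\le C(D/B)^2$.

Let $G_b$ be $G$ with block $b$ omitted. Then $G_b-G\succeq0$ and $\operatorname{tr}(G_b-G)\le C\|U_b\|_F^2$. The Efron–Stein inequality therefore yields $E(\operatorname{tr}G_b/D-u)^2\le C/B$. Since $G_b$ is independent of $U_b$, (27) implies

$$E\|U_bG_bU_b^T-uM\|_F^2=o(D/B). \tag{28}$$

Put $\mathcal N=(B/D)\operatorname{tr}[M(I+uM)^{-1}]$ and $\bar G=(P+\mathcal NI)^{-1}$. The matrix inversion lemma gives

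$$\operatorname{tr}(\bar GGU_b^TU_b)=\operatorname{tr}\big[U_b\bar GG_bU_b^T(I+U_bG_bU_b^T)^{-1}\big].$$

Replacing the last inverse by $(I+uM)^{-1}$ costs at most

$$\|U_b\bar GG_bU_b^T\|_F\,\|U_bG_bU_b^T-uM\|_F,$$

which has mean $o(D/B)$ by (27) and (28). Now use (26) and $E\operatorname{tr}(G_b-G)=O(D/B)$ to obtain

$$\sum_bE\operatorname{tr}(\bar GGU_b^TU_b)=\mathcal N\,E\operatorname{tr}(\bar GG)+o(D).$$

Multiply the identity $I=GP+\sum_bGU_b^TU_b$ by $\bar G$ and take expected traces. The result is

$$u=\frac1D\sum_j\frac1{P_j+\mathcal N}+o(1). \tag{29}$$

Since $\mathcal N\le C$, this also shows that $u$ is bounded away from zero.

*Solving the equation.* We evaluate $\mathcal N$ by the argument of Laptev and Safarov [15]. Each unit eigenvector $x$ of $T_\ell(\sqrt h)$ defines a probability density $|\hat x(\omega)|^2/(2\pi)$, under which the mean of $\sqrt h$ is the eigenvalue. Over an orthonormal eigenbasis, these densities sum to $\ell/(2\pi)$, and the variances of $\sqrt h$ sum to the quantity in (24).

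Put $c=(1+\epsilon)^2$. Taylor's formula for $y\mapsto cy^2/(1+ucy^2)$ then gives

$$\operatorname{tr}[M(I+uM)^{-1}]=\frac\ell{2\pi}\int\frac{ch}{1+uch}+O(L).$$

If $u\le1$, then

$$\frac{uch}{1+uch}\le\frac c{1-\epsilon}\cdot\frac\rho{\rho+f}.$$

By (13), this implies

$$u\mathcal N\le\frac{(1+\epsilon)^2}{1-\epsilon}\cdot\frac m{m+1}+o(1).$$

Fix $u_0\in(0,1)$ and suppose that $u\le u_0$ along a subsequence. Divide (29) by $u$ and pass to the limit:

$$1\ge\frac{m+1}m\int_\delta^{1-\delta}\Big(\frac{u_0x^m}{(1-\delta)(1-x^m)}+\frac{(1+\epsilon)^2}{1-\epsilon}\Big)^{-1}dx.$$

As $\delta,\epsilon\to0$, the right side tends to

$$\frac{m+1}m\int_0^1\frac{1-x^m}{1-(1-u_0)x^m}\,dx>1.$$

Hence, for all sufficiently small $\delta$ and $\epsilon$, we have $u>u_0$ for large $n$. Insert this in (25), let $\epsilon\to0$ with $\delta$ fixed, and then let $u_0\to1$. This proves Theorem 3. ∎
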